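# Screening Text Terms Without Marginal Correlation or Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

Wang, Liu, and Wang (2021) screen words and phrases in a linear regression by marginal correlation. We show that their screening consistency theorem fails for their algorithm as stated, and we prove a sharp replacement for a new sequential method. A relevant term need only have semipartial correlation of order $n^{-\kappa}$ given some unknown set of fewer than $k$ other terms. Beyond this, the design enters only through a bound $B$ on the number of terms per document. Suppose that $k$ is fixed, at most $n$ terms are relevant, the standardized response has $\nu>2$ bounded moments, and $\kappa<1/2-1/\nu$. We determine the order of the list size at which screening consistency becomes possible, and the method attains it for dictionaries of any size. With sub-Gaussian errors, $k\log(B\log n)=o(\log n)$, and total signal energy polynomially below the list size, the method also attains the exact signal boundary of an orthogonal design in $n^{1+o(1)}$ operations. The main tool is a maximal inequality for semipartial correlations.

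KEY WORDS: Maximal inequality; Minimax list size; Screening consistency; Text mining; Vector space models.

## 1. INTRODUCTION

Reviews and product descriptions often come with a numerical outcome, such as a rating. A vector space model explains the outcome by indicators of the words and phrases, together called terms, that a document contains. There are far more terms than documents, so the analysis usually starts by screening them down to a short list. A method is *screening consistent* if its list contains every relevant term with probability tending to one.

Phrase indicators make an awkward design. A phrase may matter although its words, taken singly, are uncorrelated with the response. A word and its usual continuation have almost identical indicators, and their effects can cancel. The design does have one favorable feature: each document contains only a small part of the dictionary. This article shows that this feature can replace the usual eigenvalue conditions.

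Our starting point is Theorem 1 of Wang, Liu, and Wang (2021), hereafter WLW. Building on Fan and Lv (2008), they rank words by marginal correlation, join the survivors into phrases, and repeat. Their theorem asserts screening consistency if the dictionary has size $O(\exp(n^a))$, there are $o(n)$ relevant terms, each has marginal correlation at least of order $n^{-\kappa}$ (their condition (A1)), and the errors have light tails (their (A2)). The proof needs $\kappa<1/3$ and an exponential tail for the response, and it does not control the list size. It also presumes that each relevant phrase is examined. Example 1 below shows that this presumption, and with it the theorem, can fail.

Several methods go beyond marginal correlation. Conditional screening needs its conditioning set in advance (Barut, Fan, and Verhasselt 2016). The PC-simple algorithm needs a relevant variable to stay visible under every conditioning set (Bühlmann, Kalisch, and Maathuis 2010). The guarantees for forward regression (Wang 2009), least squares projection (Wang and Leng 2016), and blockwise semipartial correlation (He et al. 2019) bound eigenvalues from below. Marginal or eigenvalue conditions persist in recent work (Sanyal and Prempeh 2026; Zhu 2026). Best subset selection avoids them but needs an identifiability margin against all competing models (Guo, Zhu, and Fan 2020). For text, branch-and-bound methods fit penalized regressions over phrases of any length (Ifrim, Bakir, and Weikum 2008; Miratrix and Ackerman 2016).

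The closest statistical work is graphlet screening (Jin, Zhang, and Zhang 2014), which tests small connected sets of correlated variables. Its sharp theory assumes a sparse Gram matrix with well-conditioned small submatrices, and randomly placed signals. We borrow the idea of testing small sets. We form them by merging on canonical correlations, as Bühlmann et al. (2013) do, but we keep overlapping groups instead of one partition. Kelner et al. (2023) use a related trace count and orthonormalized subsets for prediction. Damaschke (2013) showed that sparse solutions of noiseless equations with sparse rows can be enumerated efficiently, and Abo Khamis et al. (2014) bound lists of sparse approximations under incoherence.

We prove that, if each document has at most $B$ terms, then for every nonconstant response
$$\sum_j\ \max_{|A|\le k-1}\{R^2(A\cup\{j\})-R^2(A)\}\le(128k^3B)^k, \tag{1}$$
where $R^2(A)$ is the sample coefficient of determination of the term set $A$. Each term may choose its own conditioning set, and neither an eigenvalue nor the dictionary size appears. For $k=1$ this is a version of the familiar bound through the largest eigenvalue (Fan and Song 2010). For $k\ge2$, we know of no earlier form of (1) or of the screening guarantees that we derive from it.

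Section 2 gives the method and its guarantees. Section 3 gives matching lower bounds, Section 4 contains two examples, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. A SEQUENTIAL GROUP SCREENING METHOD

### 2.1. Model and Notation

We observe documents $\mathcal S_1,\dots,\mathcal S_n$ and responses $\mathbb Y=(Y_1,\dots,Y_n)^\top$. A term is a string of at most $q$ consecutive words. Both $q$ and the dictionary size may be infinite. Let $x_j\in\{0,1\}^n$ indicate the documents containing term $j$, let $n_j=\|x_j\|^2$, and let $\mathcal J=\{j:n_j>0\}$. The model is
$$\mathbb Y=f+\varepsilon,\qquad f=\beta_0\mathbf 1+\sum_{j\in\mathcal F_1}\beta_jx_j,$$
where $\mathcal F_1=\{j:\beta_j\ne0\}$ has $s\ge1$ elements. Each document contains at most $B$ distinct terms. For documents of at most $L$ words, one can take $B=L\min(q,L)$.

For $y\in\mathbb R^n$, write $\tilde y$ for the centered vector. Let $V_A=\operatorname{span}\{\tilde x_a:a\in A\}$, and let $P_A$ be the orthogonal projection onto $V_A$. Given an integer $k\ge1$, define
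$$g_{j|A}(y)=\|(P_{A\cup\{j\}}-P_A)y\|,\qquad M_j(y)=\max_{|A|\le k-1}g_{j|A}(y).$$
Thus $g_{j|A}(y)/\|\tilde y\|$ is the absolute sample semipartial correlation of $y$ and term $j$ given $A$. We measure dependence between two sets of terms by
$$\rho(K,K')=\{\operatorname{tr}(P_KP_{K'})\}^{1/2}\ge\|P_KP_{K'}\|.$$

### 2.2. The Method

Computing $M_j$ directly means searching all conditioning sets. We construct an upper bound that is much cheaper. Choose $\eta\in(0,1/4]$ and put
$$\theta=\eta/k,\quad\gamma=\sqrt{1-\eta},\quad\Gamma=4k^3B/\eta^2,\quad\Lambda=(2\Gamma)^k.$$

**Step 1** (*Initialization*). Let $\mathcal C_1$ consist of the singletons $\{j\}$, $j\in\mathcal J$.

**Step 2** (*Sequential grouping*). For $h=2,\dots,k$, let $\mathcal C_h$ consist of all unions $K\cup K'$ of disjoint sets $K\in\mathcal C_l$ and $K'\in\mathcal C_{h-l}$, $1\le l<h$, with $\rho(K,K')>\theta$. Members of $\mathcal C=\bigcup_h\mathcal C_h$ are called *groups*.

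**Step 3** (*Scoring*).

(3.1) For $y\in\mathbb R^n$, $m=1,\dots,k$, and groups $K$ with $|K|\le m$, define
$$W_m(K)=\|P_Ky\|+2k\max_{K'}\rho(K,K')\,W_{m-|K|}(K'). \tag{2}$$
The maximum is over groups with $|K'|\le m-|K|$ and $\rho(K,K')\le\theta$, and is zero if there are none. Set $U_j(y)=\gamma^{-1}\max_{K\in\mathcal C:\,j\in K}W_k(K)$.

(3.2) Let $y^\lambda$ have entries $\tilde Y_i\,\mathcal I(|\tilde Y_i|>\lambda)$. Set
$$Z_j=\min_\lambda\{(k+1)!\,\lambda\sqrt{n_j}+U_j(y^\lambda)\},$$
where $\lambda$ ranges over $0$ and $2^{-l}\|\tilde{\mathbb Y}\|$, $l=0,\dots,\lceil\log_2n\rceil$.

**Step 4** (*Screening*). Return the set $\hat{\mathcal F}_d$ of the $d$ terms with the largest $Z_j$, or all of $\mathcal J$ if $|\mathcal J|\le d$. Ties are broken arbitrarily.

**Step 5** (*Solution tree, optional*). Start a family $\mathbb F$ with the empty model. For each $A\in\mathbb F$ and $h\le k-|A|$, add $A\cup K$ for the $\lfloor\Gamma^h\rfloor$ groups $K\in\mathcal C_h$ disjoint from $A$ with the largest $\|P_K(I-P_A)\mathbb Y\|$, or for all such groups if there are fewer.

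Groups capture strong dependence, and the second term of (2) accounts for weak dependence between groups. Step (3.2) uses the fact that a rare term can explain little of a bounded response.

**Proposition 1.** *For every corpus and every $y\in\mathbb R^n$:*

*(a) $M_j(y)\le U_j(y)$ and $M_j(\mathbb Y)\le Z_j\le U_j(\mathbb Y)$ for all $j\in\mathcal J$.*

*(b) $\sum_{j\in\mathcal J}U_j(y)^2\le\Lambda\|\tilde y\|^2$.*

*(c) Given the terms of each document, the number of arithmetic operations in Steps 1–5 is at most $n\Lambda^2$ times a polynomial in $k$ and $\log(n\Lambda)$.*

Taking $\eta=1/4$ gives (1). A bound on the largest eigenvalue would not suffice for this. Take centered orthonormal vectors $y,e_1,\dots,e_m$ and the columns $e_l$ and $e_l+\epsilon y$, with $\epsilon$ tiny. The largest eigenvalue of the Gram matrix is about $2$, yet for $k=2$ the left side of (1) is about $2m$.

### 2.3. Screening Consistency

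First let the pairs $(\mathcal S_i,Y_i)$ be independent with a common law, which may depend on $n$. Here $B=B_n$ is a deterministic bound that holds for all $n$ documents with probability tending to one. Let $\omega_{j|A}\ge0$ be the square root of the increase in population $R^2$ when term $j$ joins $A$. We assume the following for fixed $k\ge1$, $\kappa>0$, $\nu>2$, and $c_1,c_2>0$.

(B1) We have $s\le n$, and each $j\in\mathcal F_1$ has a set $A_j$ with $|A_j|\le k-1$ and $\omega_{j|A_j}\ge c_1n^{-\kappa}$.

(B2) $E|Y-EY|^\nu\le c_2\{\operatorname{var}(Y)\}^{\nu/2}$.

The correlation requirement in (B1) is WLW's (A1) when $k=1$, and it becomes weaker as $k$ grows. The sets $A_j$ are unknown. The exponential tail used in WLW's proof gives (B2) for every $\nu$, provided $\operatorname{var}(Y)$ stays away from zero. Define
$$\lambda_n=\min\{B^{(k-1)/\nu},\,n^{2\kappa/(\nu-2)}\},\qquad d_n^*=B\,n^{2\kappa}\lambda_n^2 .$$

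**Theorem 1.** *Assume (B1), (B2), and $\kappa<1/2-1/\nu$, and take $\eta=1/4$. If $d/d_n^*\to\infty$, then $\Pr(\mathcal F_1\subset\hat{\mathcal F}_d)\to1$.*

There is no restriction on the dictionary size or on collinearity. With all moments bounded, every $\kappa<1/2$ is allowed. The customary size $d=\lfloor n/\log n\rfloor$ works for every fixed $k$ if $B=n^{o(1)}$, because $d_n^*\le Bn^{2\kappa\nu/(\nu-2)}$. For $k=1$ it works if $B=o(n^{1-2\kappa}/\log n)$. WLW place no condition on $B$, but Theorem 4(a) shows that every procedure needs one.

When the total signal is small relative to the noise, much shorter lists are possible. We now regard the corpus as fixed and assume:

(B3) $E\exp(u^\top\varepsilon)\le\exp(\sigma^2\|u\|^2/2)$ for all $u\in\mathbb R^n$.

Let $t=\min_{j\in\mathcal F_1}M_j(f)/\sigma$ be the weakest signal and $F=\|\tilde f\|/\sigma$ the total signal.

**Theorem 2.** *Assume (B3), and let $0<\delta<1$ and $1\le d\le nB$. Then $\Pr(\mathcal F_1\subset\hat{\mathcal F}_d)\ge1-3\delta$ whenever*
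$$t>\sqrt{2\log\frac s\delta}+F\sqrt{\frac{2\Lambda}d}+\frac1\gamma\left\{\sqrt{2\log\frac{2n\Lambda}{d\delta}}+4\eta\sqrt{2\log\frac{n\Lambda}\delta}+2\sqrt k\right\}. \tag{3}$$

**Corollary 1.** *Assume (B3).*

*(a) Fix $0<\alpha<\phi<\xi<1$ and $r>0$. Suppose that $s\le n^\alpha$, $F^2\le n^\phi$, $t^2\ge2r\log n$, and $k\log(B\log n)=o(\log n)$. Take $d=\lfloor n^\xi\rfloor$ and $\eta=\min\{1/4,(\log n)^{-1/2}\}$. Then the method uses $n^{1+o(1)}$ operations, and it is screening consistent if*
$$\sqrt r>\sqrt\alpha+\sqrt{1-\xi}. \tag{4}$$

*(b) Let $n\ge2$ and $\eta=1/4$. There is a constant $C_k$, depending only on $k$, such that $t^2\ge C_k\log(nB)$ and $d\ge8\Lambda F^2/t^2$ imply $\Pr(\mathcal F_1\subset\hat{\mathcal F}_d)\ge1-3/n$.*

Inequality (4) is the boundary for an orthogonal design. In this regime, arbitrary collinearity and unknown conditioning sets therefore cost nothing in the leading constant.

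If $s\le k$, we can remove the dependence on $F$ and find the true model itself among the candidates. Let $t_*=\min_{j\in\mathcal F_1}g_{j|\mathcal F_1\setminus\{j\}}(f)/\sigma$. For uncorrelated errors of variance $\sigma^2$, this is the smallest ratio of $|\beta_j|$ to its standard error in the regression on the true terms.

**Theorem 3.** *The solution tree has at most $\Lambda$ models. If (B3) holds, $s\le k$, $0<\delta<1$, and $t_*\ge5\sqrt k\{\sqrt k+\sqrt{2\log(n\Lambda/\delta)}\}$, then $\Pr(\mathcal F_1\in\mathbb F)\ge1-\delta$.*

This is a noisy counterpart of the enumeration result of Damaschke (2013). Irrelevant terms enter it only through $B$.

## 3. OPTIMALITY

In this section the errors are independent $N(0,1)$ variables, independent of the documents, and $q=1$. A *procedure* is any rule, possibly randomized, that returns at most $d$ terms. Its *coverage* is the probability that these terms include $\mathcal F_1$.

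**Theorem 4.**

*(a) Fix $k$, $\nu>2$, and $0<\kappa<1/2-1/\nu$. There are constants $c_1,c_2$ with the following property. For any sequence $B\ge3$, if $d/d_n^*\to0$, then every procedure has coverage tending to zero along some sequence of models satisfying (B1) and (B2).*

*(b) If $\kappa>1/2-1/\nu$, the same conclusion holds for all $d\le n$, even with $k=B=1$.*

*(c) In the setting of Corollary 1(a), suppose $\sqrt r<\sqrt\alpha+\sqrt{1-\xi}$. Then every procedure has coverage tending to zero along some sequence of models, even with $B=1$.*

*(d) Let $B\ge3$, $m\ge1$, $t_0>0$, and $n\ge4m(B-1)^{k-1}$. There is a corpus on which every procedure has coverage at most $d/\{m(B-1)^k\}$ for some model with $s=mk$, $t\ge t_0$, and $F^2\le8kmt_0^2$.*

Parts (a) and (b) show that the list size and the range of $\kappa$ in Theorem 1 are sharp. Part (c) is a standard sequence-model calculation (compare Genovese et al. 2012) and shows that (4) is sharp. For fixed $k$, part (d) matches the order $B^kF^2/t^2$ in Corollary 1(b). Its construction also shows that the power $B^k$ is needed in (1) and in Theorem 3. For any fixed $q$, the same documents have at most $qB$ terms, so these orders are unchanged.

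## 4. TWO EXAMPLES

*Example 1 (word order).* Let a document be $\langle a\,b\,w\rangle$, $\langle b\,a\,w\rangle$, or $\langle w\rangle$ with equal probabilities, where $w$ is drawn independently and uniformly from $n^3$ other words. Take $q=2$, standard normal errors, and
$$Y=\mathcal I(\langle a\,b\rangle\subset\mathcal S)-\mathcal I(\langle b\,a\rangle\subset\mathcal S)+\varepsilon .$$
Both relevant phrases have squared marginal correlation $3/10$, so all hypotheses of WLW's theorem hold.

The words $a$ and $b$ are uncorrelated with $Y$, and their sample correlations are $O_p(n^{-1/2})$. With probability tending to one, the $n$ words $w$ are distinct. The one in document $i$ then has absolute sample correlation at least $|\tilde Y_i|/\|\tilde{\mathbb Y}\|$. For any fixed $C$, this exceeds $Cn^{-1/2}$ for a positive limiting fraction of the documents.

Hence, if WLW's first stage keeps $o(n)$ words, it discards $a$ and $b$ with probability tending to one. Neither phrase is then examined, and the coverage tends to **zero**. Theorem 1 applies with $k=1$, $B=5$, and $d=\lfloor n^\epsilon\rfloor$ for any $\epsilon>0$.

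*Example 2 (cancellation).* Let $a$ occur with probability $1/2$, and let the event that $a$ occurs but $\langle a\,b\rangle$ does not have probability $n^{-2\kappa}$, where $1/4<\kappa<1/2$. Take standard normal errors and
$$Y=\mathcal I(\langle a\rangle\subset\mathcal S)-\mathcal I(\langle a\,b\rangle\subset\mathcal S)+\varepsilon .$$
Both marginal correlations are of order $n^{-2\kappa}$, below the sampling error. The smallest eigenvalue of the correlation matrix of the two relevant terms is also of order $n^{-2\kappa}$. Their joint $R^2$ is of order $n^{-2\kappa}$, whereas each marginal $R^2$ is of order $n^{-4\kappa}$. So (B1) holds with $k=2$, and Theorem 1 applies.

## 5. CONCLUDING REMARKS

A bound on the number of terms per document limits how many terms can appear important under small conditioning sets. This gives screening guarantees that need neither marginal signal nor a well-conditioned design.

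The results have limits. They do not cover terms that become visible only under large conditioning sets, where forward regression can still succeed if the design is well conditioned. Exponential dependence on $k$ is unavoidable in (1), but we do not know whether the factor $k^{3k}$ is needed. We leave open the case $\kappa=1/2-1/\nu$ and equality in (4). The constants are conservative, and we report no numerical study.

## APPENDIX A: PROOFS FOR SECTION 2

We begin with five lemmas. The first two are known.

**Lemma 1** (Hsu, Kakade, and Zhang 2012). *Under (B3), if a fixed matrix $H$ has rank at most $k$ and $\|H\|\le1$, then $\Pr\{\|H\varepsilon\|>\sigma(\sqrt k+\sqrt{2u})\}\le e^{-u}$ for all $u>0$.*

This follows from their bound, which has the threshold $\sigma^2\{\operatorname{tr}\Sigma+2\sqrt{u\operatorname{tr}\Sigma^2}+2u\|\Sigma\|\}$ for $\|H\varepsilon\|^2$, where $\Sigma=H^\top H$.

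**Lemma 2.** *Consider least squares with positive weights, response $y$, and a zero-one design of full column rank with at most $k+1$ columns. Every coefficient is at most $(k+1)!\,\|y\|_\infty$ in absolute value.*

*Proof.* The solution is a convex combination of the solutions of the nonsingular square subsystems (Ben-Tal and Teboulle 1990). Apply Cramer's rule to each subsystem. The denominator is a nonzero integer, and the numerator is at most $(k+1)!\,\|y\|_\infty$ in absolute value. □

Let $D(K)$ be the set of documents containing some term of $K$, and put $b_h=\max_i|\{K\in\mathcal C_h:i\in D(K)\}|$.

**Lemma 3.** *For all $h\le k$, $y\in\mathbb R^n$, and $K'\in\mathcal C$,*
$$\sum_{K\in\mathcal C_h}\|P_Ky\|^2\le2b_h\|y\|^2,\qquad\sum_{K\in\mathcal C_h}\rho(K,K')^2\le2b_h|K'|. \tag{A.1}$$
*Moreover, $b_h\le B\Gamma^{h-1}$ and $k|\mathcal C|\le n\Lambda$.*

*Proof.* We may take $y$ centered. Write $D=D(K)$, and suppose first that $|D|<n$. Vectors in $V_K$ are constant outside $D$, so
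$$\|P_Ky\|^2\le\sum_{i\in D}y_i^2+\frac{(\sum_{i\notin D}y_i)^2}{n-|D|}\le\sum_{i\in D}\Big(y_i^2+\frac{\|y\|^2}n\Big).$$
The second step is Cauchy–Schwarz against the centered indicator of $D^c$, whose squared norm is $|D|(n-|D|)/n$. The resulting bound is trivial if $|D|=n$. Summing over $K$ gives the first inequality of (A.1). Applying that inequality to an orthonormal basis of $V_{K'}$ gives the second.

A group of size $h\ge2$ covering document $i$ is the union of a group of some size $l$ covering $i$ and a partner of size $h-l$. By (A.1), the former has at most $2lb_{h-l}/\theta^2$ partners. Hence $b_1\le B$ and
$$b_h\le\frac2{\theta^2}\sum_{l=1}^{h-1}l\,b_lb_{h-l}=\frac h{\theta^2}\sum_{l=1}^{h-1}b_lb_{h-l}.$$
Bound the factor $h$ by $k$ and compare with the Catalan recursion. Since the $(h-1)$th Catalan number is at most $4^{h-1}$, we get $b_h\le B^h(4k/\theta^2)^{h-1}=B\Gamma^{h-1}$. Finally, $k|\mathcal C|\le kn\sum_hb_h\le2knB\Gamma^{k-1}\le n\Lambda$. □

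**Lemma 4.** *Every nonempty $T\subset\mathcal J$ with $|T|\le k$ has a partition into groups $K_1,\dots,K_l$ with pairwise $\rho\le\theta$. For any such partition and any $v_i\in V_{K_i}$,*
$$\Big\|\sum_iv_i\Big\|^2\ge\gamma^2\sum_i\|v_i\|^2. \tag{A.2}$$
*If $|T|\le m\le k$, then for each $i$,*
$$\gamma\|(P_T-P_{T\setminus K_i})y\|\le W_m(K_i). \tag{A.3}$$

*Proof.* Start from singletons and merge two blocks whenever their $\rho$ exceeds $\theta$. By Step 2, every block is a group. Inequality (A.2) follows from $|v_i^\top v_{i'}|\le\theta\|v_i\|\|v_{i'}\|$ and $l\theta\le\eta$.

Write $P_Ty=\sum_iu_i$ with $u_i\in V_{K_i}$. Then $(P_T-P_{T\setminus K_i})y=(I-P_{T\setminus K_i})u_i$, so (A.2) gives
$$\gamma\|u_i\|\le\|(P_T-P_{T\setminus K_i})y\|. \tag{A.4}$$

We prove (A.3) by induction on $l$. The case $l=1$ is immediate. For $l\ge2$, take $i=1$, $T'=T\setminus K_1$, and $z=(P_T-P_{T'})y$. By (A.4),
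$$\|z\|^2=y^\top(I-P_{T'})u_1\le\|P_{K_1}(I-P_{T'})y\|\,\|z\|/\gamma .$$
Write $P_{T'}y=\sum_{i\ge2}v_i$ with $v_i\in V_{K_i}$. It follows that
$$\gamma\|z\|\le\|P_{K_1}y\|+\sum_{i\ge2}\rho(K_1,K_i)\|v_i\|.$$
Now (A.4) for $T'$ and the induction hypothesis give $\|v_i\|\le\gamma^{-2}W_{m-|K_1|}(K_i)$. Since $\gamma^{-2}\le2$ and $l\le k$, the right side of the last display is at most $W_m(K_1)$. □

The last lemma compares population and sample semipartial correlations without an eigenvalue bound. Let $T=A\cup\{j\}$ with $|T|\le k$. Give each cell $c\in\{0,1\}^T$ a weight $\pi_c\ge0$ and a value $\mu_c$. For $E\in\{A,T\}$, set
$$R_E(\pi,\mu)=\min_\beta\sum_c\pi_c\Big(\mu_c-\beta_0-\sum_{a\in E}\beta_ac_a\Big)^2,\qquad G=(R_A-R_T)^{1/2}.$$

**Lemma 5.** *For a constant $C$ depending only on $k$,*
$$|G(\pi,\mu)-G(\pi',\mu')|\le C\|\mu\|_\infty\sum_c\big|\sqrt{\pi_c}-\sqrt{\pi'_c}\big|+\Big\{\sum_c\pi_c'(\mu_c-\mu_c')^2\Big\}^{1/2}.$$

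*Proof.* For fixed $\pi'$, $G(\pi',\mu)$ is the norm of an orthogonal projection of $(\sqrt{\pi_c'}\mu_c)_c$. This accounts for the second term.

Now fix $\mu$ and let $\pi_c=w_c^2$ with all $w_c>0$. Both regressions have full column rank, so $G^2$ is smooth in $w$. Let $e_A$ and $e_T$ be their residual vectors. Differentiating the minima and using Pythagoras' theorem, we obtain
$$\frac{\partial G^2}{\partial w_c}=2w_c(e_{A,c}-e_{T,c})(e_{A,c}+e_{T,c}),\qquad G^2=\sum_cw_c^2(e_{A,c}-e_{T,c})^2 .$$
Lemma 2 gives $|e_{A,c}+e_{T,c}|\le C\|\mu\|_\infty$, so $|\partial G^2/\partial w_c|\le2C\|\mu\|_\infty G$. Thus all partial derivatives of $(G^2+\epsilon)^{1/2}$ are bounded by $C\|\mu\|_\infty$. Letting $\epsilon\downarrow0$ proves the claim for positive weights. It extends to zero weights because $R_E(\pi,\mu)\le R_E(\pi+\epsilon\mathbf 1,\mu)\le R_E(\pi,\mu)+O(\epsilon)$. □

*Proof of Proposition 1.*

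(a) Terms outside $\mathcal J$ can be deleted from any conditioning set, and $g_{j|A}=0$ if $j\in A$. Otherwise partition $T=A\cup\{j\}$ by Lemma 4, with $j\in K_1$. Since $T\setminus K_1\subset A$, (A.3) gives $g_{j|A}(y)\le\gamma^{-1}W_k(K_1)\le U_j(y)$.

Next, $M_j(y)\le(k+1)!\,\|y\|_\infty\sqrt{n_j}$. Indeed, $g_{j|A}(y)=0$ if $\tilde x_j\in V_A$. Otherwise, delete redundant columns of $A$. Then $g_{j|A}(y)$ equals the absolute fitted coefficient of $x_j$ times $\|(I-P_A)\tilde x_j\|\le\sqrt{n_j}$, and Lemma 2 applies.

Since $M_j$ is a seminorm that vanishes on constants,
$$M_j(\mathbb Y)\le M_j(\tilde{\mathbb Y}-y^\lambda)+M_j(y^\lambda)\le(k+1)!\,\lambda\sqrt{n_j}+U_j(y^\lambda).$$
Hence $M_j(\mathbb Y)\le Z_j$. Taking $\lambda=0$ gives $Z_j\le U_j(\mathbb Y)$.

(b) Take $y$ centered. Let $S_m=\sum_{K\in\mathcal C,|K|\le m}W_m(K)^2$, $S_0=0$, and $Q_m=\|y\|^2+4k^3S_m$. Square (2), bound the maximum by a sum, and use (A.1):
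$$\sum_{K\in\mathcal C_h}W_m(K)^2\le4b_h\|y\|^2+16k^3b_hS_{m-h}=4b_hQ_{m-h}.$$
Because $\Gamma\ge64k^3B$, we have $16k^3b_h\le\Gamma^h/4$. Therefore
$$Q_m\le\|y\|^2+\frac14\sum_{h=1}^m\Gamma^hQ_{m-h},$$
and induction gives $Q_m\le(2\Gamma)^m\|y\|^2$. Finally, $\sum_jU_j(y)^2\le\gamma^{-2}kS_k\le Q_k$.

(c) The at most $nB^2$ nonzero co-occurrence counts determine all Gram entries. Call a pair of groups *exceptional* if they share a document or have $\rho>\theta$. Put $\bar b=\sum_hb_h$. By Lemma 3, there are at most $n\bar b^2+2k\bar b|\mathcal C|/\theta^2\le2n\Lambda^2$ exceptional pairs.

Let $\bar x_K$ be the vector of column means of $K$, let $G_K$ be its centered Gram matrix, and put $a_K=(n\bar x_K^\top G_K^+\bar x_K)^{1/2}$. If two groups share no document, their centered cross-product matrix is $-n\bar x_K\bar x_{K'}^\top$, so $\rho(K,K')=a_Ka_{K'}$.

In Step 2, list the pairs that share a document directly. Find the other partners of $K$ by scanning in decreasing order of $a_{K'}$ until $a_Ka_{K'}\le\theta$. In (2), evaluate exceptional pairs directly. For the rest, scan in decreasing order of $a_{K'}W_{m-|K|}(K')$ to the first nonexceptional pair. Each scan meets only exceptional pairs before it stops, and the sorted lists are shared among groups of equal size.

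Step (3.2) repeats this recursion $O(\log n)$ times. Step 5 makes one pass over the corpus and the groups for each of at most $\Lambda$ models, as counted in the proof of Theorem 3. □

By (2), $U_j$ is a seminorm. Also, since $2k\theta=2\eta\le1/2$, every $W_m(K)$ is at most $2\max_{K'\in\mathcal C}\|P_{K'}y\|$. Substituting this into (2) gives
$$\gamma U_j(y)\le\max_{K\in\mathcal C:\,j\in K}\|P_Ky\|+4\eta\max_{K\in\mathcal C}\|P_Ky\|,\qquad U_j(y)\le3\|y\|. \tag{A.5}$$

*Proof of Theorem 1.* The ranking is unchanged by shifting or rescaling the response, so assume $EY=0$ and $EY^2=1$. Put $\tau=c_1n^{1/2-\kappa}/2$. The argument has two parts.

(1) *Relevant terms have scores of at least $\tau$.* Let $M=n^{1/\nu}\log n$ and $Y'=Y\mathcal I(|Y|\le M)$. By (B2), $Y_i'=Y_i$ for all $i$ with probability tending to one, and $E(Y-Y')^2\le c_2M^{2-\nu}=o(n^{-2\kappa})$.

Fix $j\in\mathcal F_1$ and classify documents into cells by the indicators of $A_j\cup\{j\}$. Let $\pi_c$ and $\mu_c$ be the cell probabilities and cell means of $Y'$, with sample versions $\hat\pi_c$ and $\hat\mu_c$. Empty cells have mean zero. Then
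$$|G(\pi,\mu)-\omega_{j|A_j}|\le\{E(Y-Y')^2\}^{1/2},\qquad G(\hat\pi,\hat\mu)=n^{-1/2}g_{j|A_j}(\mathbb Y').$$

Let $u=2\log n$. By Bernstein's inequality, $|\hat\pi_c-\pi_c|\le\sqrt{2\pi_cu/n}+u/n$ except with probability $2e^{-u}$. Treating $\pi_c\ge u/n$ and $\pi_c<u/n$ separately, this implies $|\sqrt{\hat\pi_c}-\sqrt{\pi_c}|\le3\sqrt{u/n}$. By Hoeffding's inequality given the cell memberships, $\hat\pi_c(\hat\mu_c-\mu_c)^2\le2M^2u/n$ except with probability $2e^{-u}$.

There are at most $2^kn$ cells over all $j\in\mathcal F_1$. By Lemma 5, with probability tending to one, every $|G(\hat\pi,\hat\mu)-G(\pi,\mu)|$ is at most a constant times $n^{1/\nu-1/2}\log^{3/2}n=o(n^{-\kappa})$. Hence $Z_j\ge M_j(\mathbb Y)\ge\tau$ for all $j\in\mathcal F_1$.

(2) *Few terms reach $\tau$.* We use the truncation argument familiar from Marcinkiewicz interpolation. Fix $H\ge1$. By Markov's inequality, $\sum_i|\tilde Y_i|^\nu\le nH$ except with probability $2^\nu c_2/H$. Work on this event, and let $R\ge1$ be a constant.

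For large $n$, the smallest positive grid point of Step (3.2) is at most one. Let $\lambda$ be the smallest grid point not below $\min\{R\lambda_n,\|\tilde{\mathbb Y}\|\}$. Then
$$\lambda\le2R\lambda_n,\qquad\|y^\lambda\|^2\le nH(R\lambda_n)^{2-\nu}.$$
If $Z_j\ge\tau$, then either $(k+1)!\,\lambda\sqrt{n_j}\ge\tau/2$ or $U_j(y^\lambda)\ge\tau/2$.

Since $\sum_jn_j\le nB$, the first alternative holds for $O(Bn^{2\kappa}\lambda_n^2)=O(d_n^*)$ terms. By Proposition 1(b), the second holds for $O(B^kn^{2\kappa}\lambda_n^{2-\nu})$ terms, which is $O(d_n^*)$ if $\lambda_n^\nu=B^{k-1}$. Otherwise $\lambda_n^{2-\nu}=n^{-2\kappa}$, and (A.5) gives $U_j(y^\lambda)\le3(HR^{2-\nu})^{1/2}n^{1/2-\kappa}$. For a large enough $R$, the second alternative then holds for no term.

Thus at most $d$ terms reach $\tau$ once $n$ is large. Together with part (1), this gives $\liminf\Pr(\mathcal F_1\subset\hat{\mathcal F}_d)\ge1-2^\nu c_2/H$. Let $H\to\infty$. □

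*Proof of Theorem 2.*

(1) *Relevant terms.* For each $j\in\mathcal F_1$, choose a set $A$ attaining $M_j(f)>0$. Let $r_j$ be the unit vector in the direction of $(P_{A\cup\{j\}}-P_A)f$. It is nonrandom, and $Z_j\ge r_j^\top\mathbb Y=M_j(f)+r_j^\top\varepsilon$. By (B3), except with probability $\delta$,
$$Z_j\ge\sigma\{t-\sqrt{2\log(s/\delta)}\}\quad\text{for all }j\in\mathcal F_1. \tag{A.6}$$

(2) *Competing terms.* By Proposition 1(b), at most $d/2$ terms have $U_j(f)>\sigma F\sqrt{2\Lambda/d}$. By Lemmas 1 and 3, except with probability $\delta$,
$$\max_{K\in\mathcal C}\|P_K\varepsilon\|\le\sigma\{\sqrt k+\sqrt{2\log(n\Lambda/\delta)}\}.$$

Let $u=\log\{2n\Lambda/(d\delta)\}$. Count the terms lying in some group with $\|P_K\varepsilon\|>\sigma(\sqrt k+\sqrt{2u})$. This count has mean at most $k|\mathcal C|e^{-u}\le d\delta/2$, so it is at most $d/2$ except with probability $\delta$.

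Now use $Z_j\le U_j(f)+U_j(\varepsilon)$, (A.5), and (3). All but at most $d$ terms have scores strictly below the right side of (A.6). The relevant terms are therefore among the top $d$. □

*Proof of Corollary 1.* In (a), $k=o(\log n)$ and $\Lambda=n^{o(1)}$. With $\delta=1/\log n$, the right side of (3) is at most $\{\sqrt\alpha+\sqrt{1-\xi}+o(1)\}\sqrt{2\log n}$. The cost follows from Proposition 1(c).

In (b), $t>0$ gives $\mathcal F_1\subset\mathcal J$. So $s\le nB$, and the case $d>nB$ is trivial. Otherwise take $\delta=1/n$. The second term on the right of (3) is at most $t/2$. The others total at most $\sqrt{\log(nB)}$ times a constant depending on $k$. □

*Proof of Theorem 3.* There are $2^{m-1}$ sequences of group sizes with sum $m$, and each produces at most $\Gamma^m$ models. So $|\mathbb F|\le1+\sum_{m=1}^k2^{m-1}\Gamma^m\le\Lambda$.

Partition $\mathcal F_1$ into $K_1,\dots,K_l$ by Lemma 4. Let $A\ne\mathcal F_1$ be a union of blocks, possibly empty, and put $v=(I-P_A)\tilde f$. Then $\|v\|\ge\sigma t_*$. Write $v=\sum_iv_i$ with $v_i\in V_{K_i}$. By (A.2),
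$$\|v\|^2=\sum_iv_i^\top P_{K_i}v\le\gamma^{-1}\|v\|\Big(\sum_i\|P_{K_i}v\|^2\Big)^{1/2}.$$
So some block $K$ has $\|P_Kv\|\ge\tau_A:=\gamma\|v\|/\sqrt k$. It is disjoint from $A$, since $v\perp V_A$. Adding such blocks in turn defines a nonrandom chain of at most $k$ steps from $\emptyset$ to $\mathcal F_1$.

By Lemmas 1 and 3, except with probability $\delta$, every $A\ne\mathcal F_1$ on this chain and every $K'\in\mathcal C$ satisfy
$$\|P_{K'}(I-P_A)\varepsilon\|\le\sigma\{\sqrt k+\sqrt{2\log(n\Lambda/\delta)}\}\le\tau_A/4.$$
The next block $K$ then has a Step 5 statistic of at least $3\tau_A/4$. Any group $K'$ of the same size $h$ whose statistic is as large has $\|P_{K'}v\|\ge\tau_A/2$. By (A.1), there are at most $8kb_h/\gamma^2\le\Gamma^h$ such groups, including $K$. Hence the whole chain lies in $\mathbb F$. □

## APPENDIX B: PROOF OF THEOREM 4

Parts (a) and (d) use the same corpus.

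(1) *A tree corpus.* Let $2\le b\le B-1$. Take $m$ disjoint complete $b$-ary trees with vertices at depths $0,\dots,k-1$. Attach $B-1$ pendant edges to each vertex of depth $k-1$. A tree has $V$ vertices and $N=b^{k-1}(B-1)$ pendant edges, where $\max(k,b^{k-1})\le V\le2b^{k-1}$.

Each edge is a distinct word, and each vertex is a document consisting of its incident edges. Add documents consisting of one filler word until there are $n_0\ge2mV$ documents. Let $f$ equal $\mu>0$ at the roots and zero elsewhere.

Consider a path from a root through a pendant edge. Let $e_0,\dots,e_{k-1}$ be the coordinate vectors of its documents, and set $e_k=0$. Its words have columns $x_l=e_{l-1}+e_l$ for $1\le l\le k$, so $\sum_l(-1)^{l-1}x_l=e_0$. Every choice of one path per tree therefore gives a model with $mk$ terms and the same mean $f$.

Choose the paths independently and uniformly. The data do not depend on this choice. A list covering $\mathcal F_1$ must contain the chosen pendant edge of a uniformly selected tree. Hence the average coverage is at most
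$$d/(mN). \tag{B.1}$$

To bound the signal, let $j$ be the $l$th word of a path and $A$ the other $k-1$ words. The $k$ columns span all vectors supported on the path. Within that space, the unit vector orthogonal to the columns of $A$ is $l^{-1/2}\sum_{i<l}(-1)^ie_i$. The mean of $f$ off the path is $c_0=\mu(m-1)/(n_0-k)\le\mu/2$. Minimizing over the intercept $c$, with $\chi=\mathcal I(l\text{ is odd})$, gives
$$g_{j|A}(f)^2=\min_c\Big\{(n_0-k)(c-c_0)^2+\frac{(\mu-\chi c)^2}l\Big\}\ge\frac{\mu^2}{4(l+1)}\ge\frac{\mu^2}{8k}. \tag{B.2}$$

(2) *Part (d).* Take $b=B-1$, $n_0=n$, and $\mu=t_0\sqrt{8k}$. Then $t\ge t_0$ by (B.2), $F^2\le m\mu^2$, and (B.1) gives the claim.

Summing (B.2) over the pendant edges shows that the left side of (1) can be at least $(B-1)^k/(8k)$. For $m=1$, there are $(B-1)^k$ indistinguishable models with $s=k$ and $t_*\ge t_0$. A family that contains each with probability at least $1/2$ must have expected size at least $(B-1)^k/2$.

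(3) *Part (a).* For $k\ge2$, take $b=\max\{2,\lfloor\lambda_n^{\nu/(k-1)}\rfloor-1\}$. For $k=1$, we have $V=\lambda_n=1$. In both cases $V\asymp\lambda_n^\nu$ and $N\asymp B\lambda_n^\nu$, with constants depending only on $k$. Set
$$m=\lfloor n^{2\kappa}\lambda_n^{2-\nu}\rfloor\ge1,\qquad n_0=2mV,\qquad\mu=V^{1/\nu}.$$

Draw the $n$ documents independently and uniformly from the tree corpus. Then $Ef^\nu=1/2$ and $1\le\operatorname{var}(Y)\le2$, so (B2) holds. By (B.2), each relevant term has a set $A$ with
$$\omega_{j|A}^2\ge\frac{\mu^2}{16kn_0}=\frac{V^{2/\nu-1}}{32km},$$
which is at least a constant times $n^{-2\kappa}$. Also $mk\le n$ for large $n$, so (B1) holds. Since $mN\asymp d_n^*$, the claim follows from (B.1).

(4) *Part (b).* Let $\pi=n^{-2\kappa\nu/(\nu-2)}=o(1/n)$, and take $n^2$ candidate words. Under model $j$, a document is word $j$ with probability $\pi$ and a filler word otherwise. Set $\beta_0=0$ and $\beta_j=\pi^{-1/\nu}$. Then (B2) holds, and the marginal correlation is of order $\pi^{1/2-1/\nu}=n^{-\kappa}$.

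Except with probability at most $n\pi$, word $j$ is absent from the sample. Given its absence, the law of the data does not depend on $j$. So some model has coverage at most $n\pi+d/n^2\to0$.

(5) *Part (c).* Let document $i$ consist of word $i$ alone. Choose $\mathcal F_1$ uniformly among sets of size $s=\lfloor n^\alpha\rfloor$. Set $\beta_0=0$ and give each relevant word the coefficient $\mu=\sqrt{2r\log n}/(1-s/n)$. Taking $A=\emptyset$ shows that $t^2\ge2r\log n$. Also $F^2\le s\mu^2\le n^\phi$ for large $n$.

The posterior probability of a support $S$ is proportional to $\prod_{j\in S}e^{\mu Y_j}$. Average coverage is therefore maximized by keeping the $d$ largest $Y_j$.

Choose $x>0$ with $\sqrt r-\sqrt\alpha<x<\sqrt{1-\xi}$. The smallest relevant response is $\{\sqrt r-\sqrt\alpha+o_p(1)\}\sqrt{2\log n}$. The number of irrelevant responses above $x\sqrt{2\log n}$ is binomial with mean $n^{1-x^2+o(1)}$, so it exceeds $d$ with probability tending to one. The optimal average coverage thus tends to zero. □
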